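# Sliding-Window Flows Do Not Accumulate Error: Approximation, Generalization, and Efficiency at Every Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow-based models generate all entries of a time series in parallel, in the hope that errors will not pile up along the horizon. Existing theory does not confirm this hope: with training loss $\delta$ per time point, the general guarantees become vacuous at length $1/\delta$. We prove guarantees that do not depend on the length. They hold for the standard noise-injecting sampler and any bounded network with receptive field $R$. Write $T$ for the signal-to-noise ratio.

- **Approximation.** A bounded stationary signal can be generated at unbounded length if and only if it is Bernoulli, that is, a function of i.i.d. innovations. In that case, flow matching on resampled pieces of one trajectory succeeds.
- **Generalization.** At every length, the generated series can be coupled with a real one so that the two are equal outside an expected fraction $\widetilde O(R\sqrt{T\delta})$ of the time points. The data need not be stationary or mixing, and the network need not be continuous. The threshold $\delta\approx 1/(R^2T)$ is sharp for this sampler, and no sampler improves the exponent $2$ below $3/2$. Autoregressive rollout with the same window can fail at loss $Te^{-RT/8}$.
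- **Efficiency.** Accuracy $\epsilon$ needs only $\widetilde O(R^2T^2/\epsilon^2)$ network calls, whatever the length.

## 1 Introduction

Diffusion models [HJA20] and flow matching [LCB+23, ABV23] learn a vector field by regression and follow it from noise to data. Their standard theory bounds the divergence between the real and generated laws by the regression error summed over all coordinates [CCL+23, BDDD24].

For time series, these models are used in two ways. An autoregressive model generates one value at a time [RSSV21], so it feeds on its own mistakes [RB10]. A non-autoregressive model generates the whole horizon at once [TSSE21]. If its network is convolutional or uses sliding-window attention, it can be trained on short windows and run at any length.

Long, Song and Yang [LSY25] proposed to study such non-autoregressive flows through approximation, generalization and efficiency. Their analysis fixes the length $N$, and their bounds contain factors exponential in $N$. The standard theory does better, but a loss of $\delta$ per time point still gives total variation error $\sqrt{N\delta}$, exactly as for autoregression. Dividing the divergence by $N$ does not help by itself, because a model can have tiny divergence per time point and generate long series that are visibly wrong. This leaves a basic question open.

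*Does a small training loss per time point guarantee a faithful series of arbitrary length?*

We show that it does for sliding-window flows. We measure error by Ornstein's $\bar d$ distance, the smallest expected fraction of entries that must be edited to turn a generated series into a real one.

- *Approximation.* Theorem 5.2 identifies exactly which stationary signals these models can generate.
- *Generalization.* Theorem 6.3, our main result, bounds $\bar d$ by $\widetilde O(R\sqrt{T\delta})$. It covers forecasting and imputation, and has a version for spatio-temporal grids. Theorem 6.6 gives the lower bounds and the exponential separation from autoregression.
- *Efficiency.* Theorem 7.1 gives a step count independent of $N$.

The mechanism is a speed limit imposed by noise. In $K$ sampling steps, a mistake could in principle travel across $KR$ sites. The usual discretization bound is $T/K$ per site, so this observation alone gives nothing for any $K$. However, a group of $R$ sites with bounded drift needs time about $1/R$ to produce a change that is visible through the noise. Influence therefore travels only about $R^2T$ sites, however irregular the network is. We turn this into a transport inequality for the generated law.

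**Roadmap.** Section 2 discusses earlier work. Sections 3 and 4 set up the data, the networks and the sampler. Sections 5, 6 and 7 treat approximation, generalization and efficiency. Section 8 lists limitations. The longer proofs are in the appendix.

## 2 Related Work

**Generative Models for Time Series.** We take the signal-plus-noise model and the three guiding questions from [LSY25], whose sampler also injects noise at each step. We use neither their polynomial regularization nor their theorems. Other statistical analyses for dependent data include [LWF24, KNRS26].

**Convergence of Diffusion Samplers.** Guarantees for general data require a small total score error and a number of steps that grows with the ambient or intrinsic dimension [CCL+23, BDDD24, CCDR26, WZ26]. For unrestricted networks, Xun and Price [XP26] show that $\widetilde\Omega(\sqrt N)$ calls are necessary even for a small constant Wasserstein error per coordinate. Our lower bound against all samplers chains together random codes of the kind they use. Our Lemma 6.1 is a known calculation; see [BDDD24, RP25].

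**Locality.** Local denoisers are studied in [GLM+25, HLZG25], and [MW23] bounds the KL divergence per coordinate for graphical models. Dimension-free bounds on low-dimensional marginals are known under smoothness together with log-concavity or related stability conditions [CCNW24, CLT24]. Propagation delays give lower bounds for local discrete samplers in [CZHC26]. To our knowledge, no earlier result turns the loss per coordinate of an arbitrary local network into a length-free bound on the whole series.

**Couplings and Ergodic Theory.** Marton bounded $\bar d$ by divergence for product measures and contracting Markov chains [Mar86, Mar96]. Transport inequalities for diffusions with regular drift appear in [DGW04]. We use the Gaussian reflection coupling [BDJ98, DM19] in the manner of sticky couplings [EZ19]. Our speed limit is an analogue of the Lieb–Robinson bound [LR72], and our blockwise construction resembles the circuit decomposition of [HHKL18]. The necessity half of Theorem 5.2 follows from Ornstein's theory [Orn74]. Its sufficiency half uses almost block independence [Shi79] and the stationary bootstrap [PR94]. Ornstein and Weiss [OW90] showed that finite-valued Bernoulli processes can be estimated in $\bar d$ from one trajectory. The new point in Theorem 5.2 is that a trained flow reaches this whole class.

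## 3 Preliminary

Section 3.1 fixes notation, Section 3.2 defines the problem, and Section 3.3 introduces two classes of stationary signals.

### 3.1 Notations

We write $[N]=\{1,\dots,N\}$, $\|\cdot\|$ for the Euclidean norm, and $\Phi$ for the standard normal distribution function. Distances in $\mathbb Z^D$ use the $\ell_\infty$ norm. Constants $C,c>0$ may change between lines and depend only on $D$ unless stated otherwise. The notation $\widetilde O$ hides logarithms, but never a dependence on $N$.

### 3.2 Problem Definition: Data Model

**Definition 3.1 (Data model).** Let $V\subset\mathbb Z^D$ be a set of $N$ sites, and let $T\ge1$. A *signal* is any random vector $X\in[-1,1]^V$. A *context* $f_x$ is any random variable on the same probability space. The series to be generated is
$$f=X+\xi,\qquad \xi\sim\mathcal N(0,I/T)\text{ independent of }(X,f_x).$$
We write $P$ for the law of $f$ given $f_x$.

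A time series has $D=1$, and spatio-temporal data have $D\ge2$. In forecasting and imputation, $V$ is the set of missing times and $f_x$ is the observed part.

**Definition 3.2 (Distances).** For laws $P,Q$ on $\mathbb R^V$, let
$$\bar d(P,Q):=\inf\ \frac1N\sum_{i\in V}\Pr[x_i\ne x_i'],$$
where the infimum is over couplings of $x\sim P$ and $x'\sim Q$. Define $\bar\rho\le\bar d$ in the same way with cost $\min\{|x_i-x_i'|,1\}$. For stationary laws on $\mathbb R^{\mathbb Z}$, take the supremum over $N$ of the distance between the restrictions to $[N]$.

By superadditivity, this supremum is also the limit as $N\to\infty$. Since one coupling serves the whole series, $\bar d$ controls time averages of bounded pair statistics at all lags simultaneously.

### 3.3 Stationary Signals

**Definition 3.3 (Bernoulli signal).** A stationary process $(X_i)_{i\in\mathbb Z}$ is *Bernoulli* if it has the law of $(\phi((U_{i+j})_{j\in\mathbb Z}))_i$ for a measurable $\phi$ and an i.i.d. sequence $U$.

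Bounded transforms of ARMA, GARCH and long-memory linear processes with i.i.d. innovations are examples.

**Definition 3.4 (Doeblin signal).** Let $p\in(0,1)$. A signal is *$p$-Doeblin* if $X_i=g(S_i)\in[-1,1]$, where $S$ is a stationary Markov chain on a standard Borel space whose kernel satisfies $\mathcal K(s,\cdot)\ge p\,\nu(\cdot)$ for all $s$ and some probability measure $\nu$.

**Example 3.5 (Stationary bootstrap [PR94]).** Given values $x_1,\dots,x_n\in[-1,1]$, let $S_i$ be a fresh uniform index with probability $p$, and $S_{i-1}+1$ modulo $n$ otherwise. Then $(x_{S_i})$ is $p$-Doeblin.

## 4 Flow Matching for Time Series Generation

We describe the networks in Section 4.1, the loss in Section 4.2, and the sampler in Section 4.3.

### 4.1 Conditional Flow with Local Networks

Flow matching fits a velocity $F$ to $X-Z$ along the path $\psi_s=sX+(1-s)Z$, where $Z\sim\mathcal N(0,I)$. Since
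$$(1-s)\big(F-(X-Z)\big)=\psi_s+(1-s)F-X,$$
this is the same as fitting the denoiser $\psi_s+(1-s)F$ to $X$. Clipping the denoiser to $[-1,1]$ only lowers its loss. With $t=s^2/(1-s)^2$ we have $(t/s)\psi_s=tX+\sqrt t Z$. We work in these coordinates [Mon23] and set
$$Y_t:=tX+W_t,\qquad \mu_t:=\mathbb E[X\mid Y_t,f_x],$$
where $W$ is an independent Brownian motion. Given the context, $Y_T/T$ has law $P$. Fix a number of steps $K$, and let $h=T/K$ and $t_k=kh$.

**Definition 4.1 (Network of radius $R$).** Let $R\ge1$ be an integer. A network of radius $R$ is a family of measurable maps $b_k(y,f_x)\in[-1,1]^V$, $0\le k<K$, whose $i$-th output depends on $y$ only through the sites within distance $R$ of $i$.

The dependence on the context and on the position $i$ is unrestricted. We omit $f_x$ from the notation.

### 4.2 Training Objective

**Definition 4.2 (Loss per site).** The excess flow matching loss is
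$$\mathcal L(b):=\frac hN\sum_{k<K}\mathbb E\|b_k(Y_{t_k})-\mu_{t_k}\|^2.$$

The benchmark $\mu_t$ sees the whole series, so $\mathcal L$ includes the error caused by the finite radius.

**Definition 4.3 (Window network).** A window network applies the same function $\beta_k:\mathbb R^{2R+1}\to[-1,1]$ around every site of $\mathbb Z$, without context. For a stationary signal, its loss is
$$\mathcal L(\beta):=h\sum_{k<K}\mathbb E\big(\beta_k(Y_{t_k,[-R,R]})-\mathbb E[X_0\mid Y_{t_k}]\big)^2.$$
The minimizer is $\beta_k^*=\mathbb E[X_0\mid Y_{t_k,[-R,R]}]$.

### 4.3 Sampling Algorithm

> **Algorithm 1 (Euler sampler with noise injection).**
> 1. Set $y_0=0$.
> 2. For $k=0,\dots,K-1$, draw $z_k\sim\mathcal N(0,I)$ and set $y_{k+1}=y_k+h\,b_k(y_k)+\sqrt h\,z_k$.
> 3. Return $y_K/T$.

We write $Q$ for the law of the output given the context. A window network can be run on all of $\mathbb Z$, and then $Q$ is stationary.

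## 5 Approximation

Section 5.1 shows that short windows achieve a small loss on hidden Markov signals. Section 5.2 characterizes all stationary signals that can be generated.

### 5.1 Locality of the Optimal Denoiser

**Lemma 5.1 (Informal version of Lemma C.1).** For a $p$-Doeblin signal, $\mathcal L(\beta^*)\le Ce^{-cR}$, where $C$ and $c$ depend only on $p$ and $T$.

The constants do not depend on the hidden state space, and no observability condition is needed.

### 5.2 Main Theorem I: Approximation

**Theorem 5.2 (Informal version of Theorem C.2).** A stationary signal is a $\bar\rho$-limit of outputs of window networks if and only if it is Bernoulli. In that case, one may take the flow matching minimizer for the stationary bootstrap of a single long trajectory.

## 6 Generalization

Section 6.1 states two tools, Section 6.2 derives the main theorem, and Section 6.3 gives lower bounds.

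### 6.1 Basic Tools

The first tool is proved in Appendix A. Here and below, $\mathbb E$ in front of a distance averages over the context.

**Lemma 6.1.** We have $\mathbb E\,\mathrm{KL}(P\|Q)\le N(\mathcal L(b)+h)/2$.

The second tool is the core of the paper. For $\eta\in(0,1]$, define
$$\ell(\eta):=\big(R\,(R^DT+\log(2K/\eta))\big)^D.$$

**Theorem 6.2 (Informal version of Theorem B.1).** The output law $Q$ of any network of radius $R$ satisfies, for every law $P$,
$$\bar d(P,Q)\le C\sqrt{\ell(\eta)\,\mathrm{KL}(P\|Q)/N}+\eta.$$

### 6.2 Main Theorem II: Generalization

**Theorem 6.3.** Take any finite $V\subset\mathbb Z^D$, any signal and context, and any network $b$ of radius $R$. If $\mathcal L(b)+h\le\delta\le1$, then $\mathbb E\,\bar d(P,Q)\le C\sqrt{\ell(\delta)\,\delta}$. In particular, for $D=1$,
$$\mathbb E\,\bar d(P,Q)\le C\sqrt{\delta\,\big(R^2T+R\log(2K/\delta)\big)}.\tag{1}$$

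*Proof.* We have
$$\mathbb E\,\bar d(P,Q)\le C\sqrt{\ell(\delta)\,\mathbb E\,\mathrm{KL}(P\|Q)/N}+\delta\le C\sqrt{\ell(\delta)\,\delta},$$
where the first step uses Theorem 6.2 for each context and Jensen's inequality, and the second uses Lemma 6.1 and $\delta\le1\le\ell(\delta)$. ∎

Two consequences are proved in Appendix C.2.

**Corollary 6.4 (All lengths at once).** For a stationary signal and a window network with $\mathcal L(\beta)+h\le\delta\le1$, bound (1) holds for the laws on $\mathbb R^{\mathbb Z}$.

**Corollary 6.5 (One training trajectory).** Observe $X_1,\dots,X_n$ from a $p$-Doeblin signal. Let $\mathcal B$ be a finite class of window networks and let $\gamma\in(0,1/2)$. Suppose that
$$n':=\Big\lfloor \frac{n}{2R+1+\lceil p^{-1}\log(n/\gamma)\rceil}\Big\rfloor\ge1.$$
Take $n'$ windows separated by gaps of $\lceil p^{-1}\log(n/\gamma)\rceil$ sites. Give each a uniform step $k$ and fresh noise, and let $\hat\beta\in\mathcal B$ minimize the squared error in predicting their central values. With probability at least $1-2\gamma$,
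$$\mathcal L(\hat\beta)\le3\min_{\beta\in\mathcal B}\mathcal L(\beta)+\frac{CT\log(2|\mathcal B|/\gamma)}{n'}.$$

For fixed $p$ and $T$, Lemma 5.1 allows loss $1/n$ at radius $O(\log n)$. If $\mathcal B$ contains such a network and $K=n$, then $\bar d(P,Q)=\widetilde O(\sqrt{\log(2|\mathcal B|)/n})$ at every length, including lengths far beyond $n$.

### 6.3 Lower Bounds

**Theorem 6.6 (Informal version of Theorems C.3, C.4 and C.5).** Let $D=1$. In each of the following cases, the $\bar d$ error is at least an absolute constant for arbitrarily long series.

- (a) Algorithm 1 is run with a suitable network of radius $R$ and loss $\widetilde O(1/(R^2T))$.
- (b) Any sampler is given a suitable network of radius $R$ and loss $\widetilde O(R^{-3/2})$, and has no other information about the data.
- (c) Values are generated one at a time from the previous $R$ values, by a suitable model of loss at most $Te^{-RT/8}$.

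By (a), the loss threshold in (1) is sharp up to logarithms. By (b), a superlinear dependence on the radius is unavoidable. By (c), plain autoregressive rollout can need an exponentially smaller loss than parallel generation.

## 7 Efficiency

Theorem 6.3 controls the discretization error as well as the training error, so it also bounds the number of steps.

### 7.1 Main Theorem III: Convergence

**Theorem 7.1.** Let $D=1$ and $\epsilon\in(0,1)$. For a small absolute constant $c_0$, set
$$\delta=\frac{c_0\,\epsilon^2}{R\,(RT+\log(1/\epsilon))},\qquad K=\lceil T/\delta\rceil.$$
Every network of radius $R$ with loss at most $\delta$ satisfies $\mathbb E\,\bar d(P,Q)\le\epsilon$, at every length.

For a $p$-Doeblin signal, the minimizer $\beta^*$ achieves $\bar d(P,Q)\le\epsilon$ on $\mathbb Z$ with $R=O(\log(2/\epsilon))$ and $K=O(\epsilon^{-2}\log^2(2/\epsilon))$. These constants depend only on $p$ and $T$.

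*Proof.* We have $\mathcal L+h\le2\delta$ and $\log(K/\delta)\le C(RT+\log(1/\epsilon)+\log(1/c_0))$. By (1), the error is at most $C\epsilon\sqrt{c_0(1+\log(1/c_0))}\le\epsilon$. For the second claim, Lemma 5.1 gives $\mathcal L(\beta^*)\le\delta$ once $R$ is a large multiple of $\log(2/\epsilon)$. Now apply Corollary 6.4. ∎

## 8 Conclusion

For sliding-window flows, the loss per time point controls the error of the whole series at every horizon. The amplification factor is quadratic in the window, whereas autoregressive rollout can amplify exponentially. The stationary signals that these flows can generate are exactly the Bernoulli ones.

Our proofs need bounded network outputs and injected noise, so they do not cover deterministic ODE sampling. The constants in Lemma 5.1 deteriorate quickly as $p\to0$ or $T\to\infty$. The best exponent of $R$ over all samplers lies between $3/2$ and $2$, and we do not determine it.

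# Appendix

**Roadmap.** Appendix A collects quoted results and two calculations. Appendix B proves the transport inequality. Appendix C contains the remaining proofs.

## A Basic Calculation

**Lemma A.1 (Quoted results).**

1. ([Mar86]; [BLM13, Chapter 8].) Let $\Pi$ be a product law on a finite product of Polish spaces, and let $\widetilde\Pi$ be any law on that product. There is a coupling of $\omega\sim\widetilde\Pi$ and $\omega^*\sim\Pi$ with $\sum_i\Pr[\omega_i\ne\omega_i^*]^2\le\mathrm{KL}(\widetilde\Pi\|\Pi)/2$.
2. ([GSV05].) The function $\mathrm{mmse}(t)=\mathbb E\|X-\mathbb E[X\mid Y_t]\|^2$ is nonincreasing, and $I(X;Y_t)=\frac12\int_0^t\mathrm{mmse}(s)\,ds$.
3. ([Orn74].) A $\bar d$-limit of Bernoulli processes on a finite alphabet is Bernoulli. A stationary process generated by an increasing sequence of finite-valued Bernoulli factors is Bernoulli.

*Proof of Lemma 6.1.* Fix the context. Let $\mathbf Y=(Y_{t_k})_k$ and $\mathbf y=(y_k)_k$. Then
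$$
\begin{aligned}
\mathrm{KL}(P\|Q)&\le\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\mathbf Y\mid X)\,\|\,\mathrm{Law}(\mathbf y)\big)-I(X;\mathbf Y)\\
&=\frac h2\sum_{k<K}\mathbb E\|X-b_k(Y_{t_k})\|^2-\frac12\int_0^T\mathrm{mmse}(t)\,dt\\
&\le\frac h2\sum_{k<K}\Big(\mathbb E\|b_k(Y_{t_k})-\mu_{t_k}\|^2+\mathrm{mmse}(t_k)-\mathrm{mmse}(t_{k+1})\Big).
\end{aligned}
$$
The first step is data processing, since its right side equals the divergence between the laws of $\mathbf Y$ and $\mathbf y$. The second uses the chain rule, the sufficiency of $Y_T$ for $X$, and Lemma A.1(2). The third uses orthogonality and monotonicity. The last terms telescope to at most $\mathrm{mmse}(0)\le N$. Averaging over the context finishes the proof. ∎

Let $\varphi_u$ be the density of $\mathcal N(u,hI)$. Define $\Gamma(u,u',x,U)$ to be $x$ if $U\le\varphi_{u'}(x)/\varphi_u(x)$. Otherwise, let it be the mirror image of $x$ in the hyperplane bisecting $u$ and $u'$.

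For $s>0$, let $g_s(r)=2\Phi(r/(2\sqrt s))-1$. This function has Lipschitz constant $(2\pi s)^{-1/2}$. Let $g_0(r)=\mathbf 1[r>0]$.

**Lemma A.2 (Reflection coupling [BDJ98, DM19]).** Let $x\sim\mathcal N(u,hI)$, let $U$ be independent and uniform on $[0,1]$, and let $x'=\Gamma(u,u',x,U)$. Then $x'\sim\mathcal N(u',hI)$, and for all $s\ge0$,
$$\mathbb E\,g_s(\|x-x'\|)=g_{s+h}(\|u-u'\|).$$

*Proof.* Assume $u\ne u'$. The kept points have density $\min\{\varphi_u,\varphi_{u'}\}$. The others have density $(\varphi_u-\varphi_{u'})_+$, whose mirror image is $(\varphi_{u'}-\varphi_u)_+$. So $x'$ has density $\varphi_{u'}$.

Let $H$ be the open half-space of points closer to $u$, and let $G_s(v)=\Pr[v+\sqrt sZ\in H]$. Only points of $H$ are reflected, so $g_s(\|x-x'\|)=G_s(x)-G_s(x')$ in both cases. The expectation is $G_{s+h}(u)-G_{s+h}(u')=g_{s+h}(\|u-u'\|)$. ∎

## B Transport Inequality

**Theorem B.1 (Formal version of Theorem 6.2).** Suppose that:

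- $V\subset\mathbb Z^D$ has $N$ sites, and the context is fixed.
- $Q$ is the output law of Algorithm 1 for a network of radius $R$.
- $P$ is any law on $\mathbb R^V$, and $\eta\in(0,1]$.

Then $\bar d(P,Q)\le C\sqrt{\ell(\eta)\,\mathrm{KL}(P\|Q)/N}+\eta$.

We will write $Q$ as the image of a product measure under a map that is local with high probability. The map defined by Algorithm 1 need not have this property at scale $\ell(\eta)$, so we construct another one.

### B.1 Switching On the Drift in Stages

Fix an integer $m\ge1$. Tile $\mathbb Z^D$ by cubes of side $R$, called *cells*. Group the cells into cubes of $2m+1$ cells per side, called *blocks*. We measure distances between cells in cells, and distances between blocks in blocks. Only sites of $V$ carry coordinates. The drift on a cell depends only on the $3^D$ cells within distance one.

Colour the blocks $1,\dots,2^D$ according to the parities of their indices. Cells in distinct blocks of the same colour are at distance at least $2m+2$. Let $b^j$ equal $b$ on blocks of colour at most $j$, and zero elsewhere. Thus $b^0=0$ and $b^{2^D}=b$.

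For each step $k$ and cell $a$, let $\omega_{k,a}$ consist of a standard Gaussian vector $z_{k,a}$ and uniform variables $U^1_{k,a},\dots,U^{2^D}_{k,a}$. Let $\Pi$ be the law under which all of these are independent. Define processes $y^0,\dots,y^{2^D}$, each started at zero, by
$$
\begin{aligned}
u^j_{k,a}&=y^j_{k,a}+h\,b^j_{k,a}(y^j_k),\\
y^0_{k+1,a}&=u^0_{k,a}+\sqrt h\,z_{k,a},\\
y^j_{k+1,a}&=\Gamma\big(u^{j-1}_{k,a},\,u^j_{k,a},\,y^{j-1}_{k+1,a},\,U^j_{k,a}\big)\qquad(j\ge1).
\end{aligned}
$$
By Lemma A.2 and induction on $j$, under $\Pi$ the vector $y^j_{k+1,a}$ has law $\mathcal N(u^j_{k,a},hI)$ given $\omega_{<k}$, independently over cells. Hence $\Psi(\omega):=y^{2^D}_K/T$ has law $Q$.

A cell is *$j$-remote* if its distance from every cell of colour $j$ exceeds $m$. A block $B$ *leaks* if $y^j_{k,a}\ne y^{j-1}_{k,a}$ for some $j$, some $k$, and some $j$-remote cell $a$ of $B$. Let $B^+$ be the union of $B$ and its adjacent blocks.

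### B.2 The Speed Limit

**Lemma B.2.** Consider any law of $\omega$ under which, for every step $k$ and every cell $a$ of $B^+$, the variable $\omega_{k,a}$ has its $\Pi$-law given $\omega_{<k}$. Let $\lambda=8\cdot9^DR^D$. Then
$$\Pr[B\text{ leaks}]\le\eta_0:=2^DK(2m+1)^De^{\lambda T}2^{-m}.$$

*Proof.* Fix $j$ and a $j$-remote cell $a_0$ of $B$. Let $\Delta_{k,a}=\|y^j_{k,a}-y^{j-1}_{k,a}\|$ and $e_a(k)=\Pr[\Delta_{k,a}>0]$.

Take a cell $a$ within distance $m$ of $a_0$. It lies in $B^+$, and $b^j$ and $b^{j-1}$ are the same function on it. So the two drifts on $a$ coincide if the processes agree on all cells $a'\sim a$, meaning those within distance one. In any case, the drifts differ in norm by at most $2R^{D/2}$. For $l<k$,
$$
\begin{aligned}
\mathbb E\,g_{(k-l-1)h}(\Delta_{l+1,a})&=\mathbb E\,g_{(k-l)h}(\|u^j_{l,a}-u^{j-1}_{l,a}\|)\\
&\le\mathbb E\,g_{(k-l)h}(\Delta_{l,a})+\frac{2R^{D/2}h}{\sqrt{2\pi(k-l)h}}\sum_{a'\sim a}e_{a'}(l),
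\end{aligned}
$$
where the first step is Lemma A.2 given $\omega_{<l}$, and the second uses the Lipschitz constant of $g_s$. Since $\Delta_{0,a}=0$, summing over $l$ gives
$$e_a(k)\le\sum_{l<k}\frac{2R^{D/2}h}{\sqrt{2\pi(k-l)h}}\sum_{a'\sim a}e_{a'}(l).$$
Put $E_a=\max_ke^{-\lambda kh}e_a(k)\le1$. We have
$$\sum_{r\ge1}\frac{h\,e^{-\lambda rh}}{\sqrt{2\pi rh}}\le\int_0^\infty\frac{e^{-\lambda s}}{\sqrt{2\pi s}}\,ds=\frac1{\sqrt{2\lambda}}.$$
Therefore
$$E_a\le\frac{2\cdot3^DR^{D/2}}{\sqrt{2\lambda}}\max_{a'\sim a}E_{a'}=\frac12\max_{a'\sim a}E_{a'}.$$
Iterating $m$ times yields $e_{a_0}(k)\le e^{\lambda T}2^{-m}$. A union bound over $j$, $k$ and $a_0$ finishes the proof. ∎

### B.3 Local Determination

Given two inputs $\omega$ and $\omega^*$, call a block *spoiled* if the inputs differ on it, or if it leaks under either input.

**Lemma B.3.** The outputs $\Psi(\omega)$ and $\Psi(\omega^*)$ agree on every block at distance more than $2^{D+1}$ from all spoiled blocks.

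*Proof.* We show by induction on $j$ that the two runs of $y^j$ agree, at all steps, on every block at distance more than $2j$ from all spoiled blocks. This is clear for $j=0$.

Let $B$ be such a block for some $j\ge1$. Every block within distance two of $B$ is unspoiled, and the two runs of $y^{j-1}$ agree on it. Take a cell $a$ of $B$. If $a$ is $j$-remote, then $y^j=y^{j-1}$ on $a$ in both runs, and we are done.

Otherwise, $a$ is within $m$ cells of a block $B'$ of colour $j$, which equals or is adjacent to $B$. Let $G$ be the set of cells within distance $m$ of $B'$. Let $S$ be the shell of cells at distance exactly $m+1$ from $B'$. Both sets lie within two blocks of $B$.

Every cell of $S$ is $j$-remote, because other blocks of colour $j$ are at least $2m+2$ cells from $B'$. So the two runs of $y^j$ agree on $S$ at all steps. The update of $y^j$ on $G$ uses only the previous values of $y^j$ on $G\cup S$, the values of $y^{j-1}$ there, and the input on $G$. Induction on $k$ shows that the runs agree on $G$, which contains $a$. ∎

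### B.4 Proof of Theorem B.1

Assume that $H:=\mathrm{KL}(P\|Q)$ is finite. Let $\widetilde\Pi$ have density $\frac{dP}{dQ}(\Psi(\omega))$ with respect to $\Pi$. Under $\widetilde\Pi$ we have $\Psi(\omega)\sim P$, and $\mathrm{KL}(\widetilde\Pi\|\Pi)=H$.

**Leaks under $\widetilde\Pi$.** For a block $B$, define a hybrid law $\Pi_B$ one step at a time. Given $\omega_{<k}$, first draw $\omega_{k,B^+}$ from its $\Pi$-law. Then draw the rest of $\omega_k$ from its $\widetilde\Pi$-conditional law given $(\omega_{<k},\omega_{k,B^+})$. By the chain rule,
$$\kappa_B:=\mathrm{KL}(\widetilde\Pi\|\Pi_B)=\sum_k\mathbb E_{\widetilde\Pi}\,\mathrm{KL}\big(\widetilde\Pi(\omega_{k,B^+}\in\cdot\mid\omega_{<k})\,\big\|\,\Pi(\omega_{k,B^+}\in\cdot)\big).$$
Lemma B.2 applies to $\Pi_B$. Pinsker's inequality then gives
$$\widetilde\Pi[B\text{ leaks}]\le\eta_0+\sqrt{\kappa_B/2}.$$
Blocks whose indices agree modulo $3$ have disjoint sets $B^+$. Divergence from a product measure is superadditive over disjoint sets of coordinates. Applying this at each step, within each of the $3^D$ classes, gives $\sum_B\kappa_B\le3^DH$.

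**The coupling.** Regard the whole input of one block, over all steps, as a single coordinate. Lemma A.1(1) gives a coupling of $\omega\sim\widetilde\Pi$ and $\omega^*\sim\Pi$ in which the numbers $\alpha_B=\Pr[\omega_B\ne\omega_B^*]$ satisfy $\sum_B\alpha_B^2\le H/2$.

Let $w_B$ count the sites of $V$ in blocks within distance $2^{D+1}$ of $B$. Then $w_B\le C(mR)^D$ and $\sum_Bw_B\le CN$. Hence
$$
\begin{aligned}
N\,\bar d(P,Q)&\le\sum_Bw_B\Pr[B\text{ is spoiled}]\\
&\le\sum_Bw_B\big(\alpha_B+\sqrt{\kappa_B/2}+2\eta_0\big)\\
&\le C\sqrt{(mR)^DNH}+CN\eta_0,
\end{aligned}
$$
where the first step is Lemma B.3, the second is a union bound, and the third is the Cauchy–Schwarz inequality.

Take $m=\lceil C'(R^DT+\log(2K/\eta))\rceil$ with $C'$ large. Then $C\eta_0\le\eta$ and $(mR)^D\le C\ell(\eta)$. ∎

## C Missing Proofs

Throughout this appendix, $D=1$.

### C.1 Approximation

**Lemma C.1 (Formal version of Lemma 5.1).** Let $X$ be $p$-Doeblin and let $\Lambda=[-R,R]$. There are $C,c>0$, depending only on $p$ and $T$, such that for all $t\le T$,
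$$\mathbb E\big(\mathbb E[X_0\mid Y_t]-\mathbb E[X_0\mid Y_{t,\Lambda}]\big)^2\le Ce^{-cR}.$$

*Proof.* Write $Y=Y_t=tX+\sqrt tZ$. By martingale convergence, it suffices to replace $Y$ by $Y_V$ for a finite interval $V\supset\Lambda$.

Split the kernel as $p\nu+(1-p)\mathcal K'$. This gives i.i.d. Bernoulli$(p)$ variables $J_i$ such that $S_i$ is drawn afresh from $\nu$ when $J_i=1$. Call such an $i$ a *cut*. Given cuts at $a<e$, the triple $(J,X,Y)$ on $[a,e)$ is independent of the rest.

Draw a replica $(J',X')$ on $\Lambda$ from the posterior given $Y_\Lambda$, conditionally independently of everything else.

**Exchange.** We use a swapping argument in the style of [vdB93]. Fix $a\le0<e$ in $\Lambda$. Condition on $Y_V$ and on both copies having cuts at $a$ and $e$. The two copies on $[a,e)$ are then i.i.d. The event that they share no cut in $(a,e)$ is symmetric, so $X_0-X_0'$ has mean zero on it.

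Let $F$ be the event that a common cut is missing from $[-R,0]$ or from $[1,R]$. Summing over $(a,e)$ gives
$$\big|\mathbb E[X_0\mid Y_V]-\mathbb E[X_0\mid Y_\Lambda]\big|=\big|\mathbb E[X_0-X_0'\mid Y_V]\big|\le2\Pr[F\mid Y_V].$$
The mean square is therefore at most $4\Pr[F]$.

**Finding a common cut.** Choose $w$ with $2(1-p)^w\le1/10$, and let $A=11(2w+1)T$. Place $n=\lfloor R/(2w+1)\rfloor$ disjoint intervals of length $2w+1$ in $[1,R]$. Call an interval *good* if:

- $J$ has a cut in it strictly on each side of its centre;
- the same holds for $J'$;
- $\sum|Y_i|\le A$ over the interval.

The third condition follows from $\sum|Z_i|\le10(2w+1)$. This inequality, and each of the first two conditions taken separately, fails independently across intervals with probability at most $1/10$. By Hoeffding's inequality, at least $n/4$ intervals are good, except with probability $3e^{-n/25}$.

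Condition on $Y_V$ and on $J,J'$ away from the centres. This determines the good intervals. Consider one with centre $i$ and nearest cuts $a<i<e$ of $J$. The variable $J_i$ is conditionally independent of the other centres, with odds
$$\frac p{1-p}\cdot\frac{L[a,i)\,L[i,e)}{L[a,e)}.$$
Here $L$ is the likelihood of an uncut segment, namely the prior mean of $\exp\sum_j(X_jY_j-tX_j^2/2)$ with $Y$ held fixed. The numerator is at least $e^{-2A}$ and the denominator is at most $e^A$. So $J_i=1$ with probability at least $p_0:=pe^{-3A}/2$. The same holds independently for $J'$.

Thus $[1,R]$ has no common cut with probability at most $3e^{-n/25}+(1-p_0^2)^{n/4}$. The same argument applies to the left side. ∎

**Theorem C.2 (Formal version of Theorem 5.2).** For a stationary signal $X$ with values in $[-1,1]$, the following are equivalent.

1. $X$ is Bernoulli.
2. For every $\epsilon>0$, there are $T,R,K$ and a window network with $\bar\rho(X,Q)\le\epsilon$.
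3. For every $\epsilon>0$, there are $p,T,R,K$ with the following property. Almost surely, for all large $n$, the minimizer $\beta^*$ for the stationary bootstrap of $X_1,\dots,X_n$ satisfies $\bar\rho(X,Q)\le\epsilon$.

*Proof.* Clearly (3) implies (2).

**(2) implies (1).** The output of a window network is a sliding-window function of i.i.d. noise, so it is Bernoulli. Let $\pi$ quantize $\mathbb R$ into finitely many intervals whose endpoints are not atoms of $X_0$. For $r\in(0,1)$,
$$\bar d(\pi X,\pi Q)\le\Pr[X_0\text{ is within }r\text{ of an endpoint}]+\bar\rho(X,Q)/r.$$
Hence $\pi X$ is a $\bar d$-limit of Bernoulli processes on a finite alphabet. Apply both parts of Lemma A.1(3) to a refining sequence of such quantizers that separates the points of $[-1,1]$.

**(1) implies (3).** Cut $\mathbb Z$ at i.i.d. Bernoulli$(p)$ times, and fill the segments with independent copies of $X$. Call the result $X^p$.

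Let $\phi_w$ be the conditional expectation of $\phi$ given $U_{-w},\dots,U_w$. Build each segment of $X^p$ from the innovations of $X$ inside that segment and fresh innovations outside it. At a site with no cut within distance $w$, both processes have the same value of $\phi_w$. Therefore
$$\bar\rho(X,X^p)\le2\,\mathbb E|\phi-\phi_w|+(2w+1)p.$$
Choose $w$, and then $p$, to make this at most $\epsilon/4$.

Let $X^{p,n}$ be the stationary bootstrap. Since $X$ is ergodic, the empirical law of cyclic windows of each length $j$ converges weakly, almost surely, to the true window law. The $\bar\rho$ distance $r_j(n)\le1$ between these laws thus tends to zero. Give $X^p$ and $X^{p,n}$ the same cuts, and couple each segment optimally. By dominated convergence,
$$\bar\rho(X^p,X^{p,n})\le\sum_j\Pr[0\text{ lies in a segment of length }j]\,r_j(n)\longrightarrow0.$$

Choose $T\ge\max\{1,16/\epsilon^2\}$, so that adding the noise $\xi$ costs at most $\epsilon/4$. Finally, $X^{p,n}$ is $p$-Doeblin. Theorem 7.1 gives $R$ and $K$, independent of $n$, for which $Q$ is within $\epsilon/4$ of the noisy bootstrap. The triangle inequality finishes the proof. ∎

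### C.2 Generalization

*Proof of Corollary 6.4.* Run $\beta$ on $[N]$, with zero drift at the first and last $R$ sites. Conditioning on $[N]$ instead of $\mathbb Z$ only increases the Bayes error. So this network has loss at most $\mathcal L(\beta)+2RT/N$, and Lemma 6.1 bounds the divergence by $N\delta$ for large $N$. With the same noise, its output differs from the output on $\mathbb Z$ in at most $2KR$ sites. Apply Theorem B.1 with $\eta=\delta$ and let $N\to\infty$. ∎

*Proof of Corollary 6.5.* After $j$ steps, a $p$-Doeblin chain is within total variation $(1-p)^j$ of stationarity, from any state. Hence the windows are jointly within total variation $\gamma$ of i.i.d. windows.

For one window, consider the squared error of $\beta$ minus that of $\beta^*$. It is at most $4$ in absolute value. Its mean is $\Delta(\beta)=\mathbb E(\beta-\beta^*)^2$, and its variance is at most $16\Delta(\beta)$. By Bernstein's inequality, with probability $1-\gamma$ its empirical mean is within
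$$\Delta(\beta)/2+C\log(2|\mathcal B|/\gamma)/n'$$
of $\Delta(\beta)$ for all $\beta\in\mathcal B$. Thus $\Delta(\hat\beta)\le3\min_{\mathcal B}\Delta+C\log(2|\mathcal B|/\gamma)/n'$. By orthogonality, $\mathcal L(\beta)=T\Delta(\beta)+\mathcal L(\beta^*)$, and the claim follows. ∎

### C.3 Lower Bounds

In the next two proofs, a *cell* is an interval of $r=\lfloor R/2\rfloor$ sites. A network that reads only its own cell and the adjacent cells has radius at most $R$.

**Theorem C.3 (Formal version of Theorem 6.6(a)).** Let $X\equiv0$, $K\ge RT$ and $R\ge C\log^2(2K)$. For arbitrarily large $N$, there is a network of radius $R$ on $[N]$ with
$$\mathcal L(b)\le\frac{C\log^4K}{R^2T}\qquad\text{and}\qquad\bar d(P,Q)\ge0.09.$$

*Proof.* The network will write an alarm into the fine structure of its input and pass it from cell to cell. Let $q^2=r/(C_1\log K)$ for a large constant $C_1$. The hypotheses give $q\ge140$ and $u:=q^2h\le1$. Let $n_1=\lceil4u^{-1}\log q\rceil$ and $n=2n_1$. Then $\tau:=nh=O(\log^2K/R)$ and $\tau\le T/2$. A site is *on* if its drift is
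$$v(y)=\tfrac34-\tfrac14\sin(qy)\in[\tfrac12,1].$$
Otherwise its drift is zero.

**One site.** Suppose that a site is on for $n$ steps, from an arbitrary start. For $j=1,2$, put $\chi_j(k)=\mathbb E\,e^{\mathrm ijqy_k}$. Then
$$|\chi_j(k+1)|\le e^{-j^2u/2}(|\chi_j(k)|+jqh).$$
Hence $|\chi_j(k)|\le e^{-ku/2}+2/q\le3/q$ for $k\ge n_1$. For such $k$, it follows that $-\mathbb E[v(y_k)\sin(qy_k)]\ge1/8-3/q$.

Let $c_k=\mathbb E\cos(qy_k)$. Taylor's formula gives
$$c_{k+1}\ge e^{-u/2}\Big(c_k+qh\big(\tfrac18-\tfrac3q\big)-\tfrac{(qh)^2}2\Big)\ge e^{-u/2}\Big(c_k+\frac u{10q}\Big).$$
Iterating $n_1$ times and using $e^{u/2}-1\le u$, we get
$$c_n\ge\frac{1-q^{-2}}{10q}-q^{-2}\ge\frac1{12q}.$$

**The network.** A cell is *alarmed* if the average of $\cos(qy_i)$ over it is at least $1/(24q)$. For large $C_1$, Hoeffding's inequality gives two facts.

- A cell forced to be on for $n$ steps, from any start, ends up alarmed except with probability $K^{-10}$.
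- Under the data law at a step $k\ge n$, a cell is alarmed with probability at most $K^{-10}$. Indeed, the mean of $\cos(qY_{t_k,i})$ is $e^{-ku/2}\le q^{-4}$.

Let $G=\lfloor K/(2n)\rfloor\ge T/(4\tau)$, and let $N$ be a multiple of $rG$. The first cell in each group of $G$ cells is a *seed*. For $k<n$, exactly the seeds are on. For $k\ge n$, a cell is on if it or an adjacent cell is alarmed. Since $\mu_t=0$,
$$\mathcal L(b)\le\tau/G+3TK^{-10}\le C\log^4K/(R^2T).$$

**The output.** Fix a group, and take a union bound over its cells and over the steps. Except with probability $K^{-8}$, every cell that has been on for the last $n$ steps is alarmed. On this event the seed stays on forever, and the $j$-th cell after it is on from step $jn$.

So every site of the group is on for at least $K/2$ steps, and $y_{K,i}\ge\sqrt h\sum_kz_{k,i}+T/4$. Comparing the probabilities of the event $\{f_i>1/8\}$ gives
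$$\bar d(P,Q)\ge2\Phi(\sqrt T/8)-1-K^{-8}\ge0.09.\qquad∎$$

**Theorem C.4 (Formal version of Theorem 6.6(b)).** Let $K\ge R^{3/2}T$ and $R\ge C\log(2K)$. For arbitrarily large $N$, there are two signals on $[N]$ and one network of radius $R$ such that:

- the network has loss at most $C\sqrt{\log K}\,R^{-3/2}$ for both signals;
- the two data laws satisfy $\bar d(P^0,P^1)\ge0.12$.

Hence any law determined by the network alone is at distance at least $0.06$ from one of them.

*Proof.* The first signal consists of i.i.d. uniform signs. The second draws each cell independently and uniformly from a code. We arrange that each code becomes detectable just before the next one starts to matter.

**The codes.** Let $I(t)$ and $\mathrm{mmse}_0(t)$ be the mutual information and Bayes error for one uniform sign, whose denoiser is $\tanh y$. For $t\le0.1$, we have $I(t)\le0.05$ and $I'(t)\ge(1-t-t^2)/2\ge1/3$.

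Choose a multiple $\tau$ of $h$ between $C_1\sqrt{\log K/r}$ and twice that value, with $C_1$ large. Put $\theta_a=a\tau$, $G=\lfloor0.1/\tau\rfloor\ge1$ and $s=r\tau/12$. For $a\in[G]$, let the code $\mathcal C_a$ consist of
$$M_a=\big\lceil\exp\big(r(I(\theta_{a-1})+I(\theta_a))/2\big)\big\rceil$$
independent uniform words in $\{\pm1\}^r$. Then
$$rI(\theta_{a-1})+2s\le\log M_a\le rI(\theta_a)-2s+\log2.$$

Let $\iota(x,y)=\sum_i(x_iy_i-\log\cosh y_i)\le r\log2$. For fixed $y$, the mean of $e^{\iota(x,y)}$ over uniform $x$ is one. For $t\le0.1$, the variable $\iota(X,Y_t)$ has mean $rI(t)$ and is $2\sqrt{rt}$-Lipschitz in the standard Gaussian noise. So each one-sided deviation by $s$ has probability at most $e^{-s^2/r}$. Averaged over the code, two bounds follow.

- At time $\theta_{a-1}$, the divergence of the coded observation from the uncoded one is at most $\mathbb E\log(1+e^{\iota(X,Y)}/M_a)\le e^{-s}+(r+1)e^{-s^2/r}$. This uses Jensen's inequality over the other codewords, as in [Hay06].
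- At time $\theta_a$, the test $\max_{x\in\mathcal C_a}\iota(x,Y)\ge rI(\theta_a)-s$ separates the two observations with total error at most $e^{-s^2/r}+2e^{-s}$.

Fix codes for which both quantities are at most $K^{-10}$. By data processing, an equally good test exists at every later time. Let $N$ be a multiple of $rG$, and use $\mathcal C_1,\dots,\mathcal C_G$ periodically.

**The network on a cell $a\ge2$.** Before time $\theta_{a-1}$, output $\tanh y$. From then on, test cell $a-1$, and apply to cell $a$ the Bayes denoiser of the signal that the test selects. Wrong tests cost at most $4TK^{-10}$ per site.

The early steps cost nothing for the first signal. For the second, $\tanh y$ has squared error $r\,\mathrm{mmse}_0(t)$ on every codeword. By Lemma A.1(2), the early steps cost the cell at most
$$h\sum_{t_k<\theta_{a-1}}\big(r\,\mathrm{mmse}_0(t_k)-\mathrm{mmse}_{\mathcal C_a}(t_k)\big)\le2\big(rI(\theta_{a-1})-I(X;Y_{\theta_{a-1}})\big)+hr.$$
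The difference of informations equals the divergence bounded above. So this cost is at most $2K^{-10}+hr$.

**The network on cell 1.** Use the Bayes denoiser of the equal mixture of the two signals. By Lemma A.1(2), the average of the two costs for this cell is at most $2I(\text{label};Y_T)+hr\le2\log2+hr$.

For either signal, the loss per site is therefore
$$O\big(1/(rG)+h+TK^{-10}\big)=O\big(\sqrt{\log K}\,R^{-3/2}\big).$$

**The distance.** On cell $a$, consider the Hamming distance from $\mathrm{sign}(f)$ to $\mathcal C_a$. Editing one entry changes it by at most one. Under $P^1$, its mean is at most $r\Phi(-1)\le0.16r$. Under $P^0$, it is at most $0.3r$ with probability at most $M_ae^{-0.08r}\le2e^{-0.03r}$, so its mean is at least $0.28r$. Summing over cells gives $\bar d(P^0,P^1)\ge0.12$. ∎

**Theorem C.5 (Formal version of Theorem 6.6(c)).** Let $X\equiv0$. Generate $f_1,f_2,\dots$ one at a time by running Algorithm 1 on a single site. Use drift zero for $i\le R$, and the constant drift
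$$b_i=\mathbf 1[f_{i-R}+\dots+f_{i-1}>R/2]$$
for $i>R$. When its context is real data, each conditional model has loss at most $Te^{-RT/8}$. Yet the laws on $[N]$ satisfy $\liminf_{N\to\infty}\bar d(P,Q)\ge0.19$.

*Proof.* Under the data law, the sum has law $\mathcal N(0,R/T)$. So the loss is $T\Pr[b_i=1]\le Te^{-RT/8}$.

In the rollout, $f_i\sim\mathcal N(b_i,1/T)$ given the past. Each transition density is at least the minimum of two fixed Gaussian densities. The last $R$ values thus form a Markov chain that satisfies Doeblin's condition in $R$ steps, and it converges in total variation to a unique stationary law.

Apart from ties, which have probability zero, the dynamics commute with $f\mapsto1-f$. So the stationary law is symmetric, and $Q[f_i>1/2]\to1/2$. On the other hand, $P[f_i>1/2]=\Phi(-\sqrt T/2)\le0.31$. ∎
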